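\documentclass[11pt]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\HTT}{\mathcal{H}_{\mathrm{TT}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Worst-case bond dimension of local tensor-train surrogates:\\
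sharp mean-square rates on patches of radius $N^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of a local tensor-train (TT) surrogate of a quantum learning model is governed by its bond dimension, which the framework of Nair and Ferrie leaves to be determined empirically. We find its worst-case growth with the accuracy. We consider models with $N$ inputs, an observable of norm at most one and bandwidth $\omega$ in each input, on a patch of radius $r\le\tau/(\omega\sqrt N)$ with $\tau$ fixed. The error $\eps$ is the root-mean-square error under the uniform distribution, and the degree and coefficient norm of the surrogate are unrestricted. For a fixed number $L$ of encoding layers, each made of commuting gates, the worst-case bond dimension is $\Theta(\eps^{-4L})$. For circuits of arbitrary depth it is
\[
\exp\Big((1+o(1))\,\frac{\ln^2(1/\eps)}{\ln\ln(1/\eps)}\Big),\qquad \eps\to0 .
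\]
The upper bounds are existence statements, and depend neither on $N$ nor on the number of qubits. The lower bounds come from explicit circuits with $N=\mathrm{poly}(1/\eps)$ inputs and hold for every ordering of the inputs. The circuits attaining the second law use each input in only two gates. On these patches, therefore, no bond dimension polynomial in $N$ and $1/\eps$ suffices for all quantum models.
\end{abstract}

\section{Introduction}

A trained quantum learning model needs quantum hardware for every prediction. A classical surrogate removes this cost by reproducing the input-output map of the model. Schreiber et al.\ \cite{Schreiber} constructed global surrogates from the Fourier expansion of data re-uploading models \cite{Perez,Schuld}. Shin et al.\ \cite{ShinTeoJeong} wrote quantum models as matrix product states, also called tensor trains (TT) \cite{Oseledets}, and related global approximability to the entanglement of the coefficient tensor. Shin, Sweke and Eisert \cite{ShinSwekeEisert} gave a cross-interpolation algorithm for learning such a representation when its bond dimension is small.

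Nair and Ferrie \cite{NairFerrie} proposed to fit a TT only on a patch of radius $r$ in the $N$-dimensional data space. The error certificate of their local tensor-train surrogates (LTTS) is
\begin{equation}\label{eq:NF}
E_{\det}=\frac{C_{p+1}\,(Nr)^{p+1}}{(p+1)!}+K^N\eps_{\mathrm{TT}},\qquad K\approx1.51,
\end{equation}
where $p$ is the polynomial degree, $C_{p+1}$ bounds the derivatives of order $p+1$, and $\eps_{\mathrm{TT}}$ is the error of compressing the Taylor coefficients to bond dimension $\chi$. The surrogate has at most $N(p+1)\chi^2$ parameters, so raising $p$ is cheap and the essential question is how large $\chi$ must be. No decay rate in $\chi$ is proved in \cite{NairFerrie}. In its six-qubit experiments, very small values of $\chi$ were enough.

The closest general guarantee is due to Lerch et al.\ \cite{Lerch}. They showed that a Taylor polynomial of constant order is accurate on average, to any fixed error, when $r=O(N^{-1/2})$. Counting its monomials bounds $\chi$ by a power of $N$ whose exponent grows as the error decreases. Meyer et al.\ \cite{Meyer} proved lower bounds on the cost of evaluating Taylor surrogates, which do not constrain other surrogates. Alger et al.\ \cite{Alger} compressed derivative tensors of general maps, with rank bounds that depend on the spectrum of an input covariance. The uniform distribution on a cube has a flat covariance spectrum.

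We determine the worst case of $\chi$ at the scale $r\asymp N^{-1/2}$. To our knowledge, neither the upper nor the lower bounds below have appeared before.

\section*{Framework overview}

We measure a patch by $\tau=\omega r\sqrt N$, where $\omega$ bounds the frequencies of the model in each input. Let $\chi_L(\tau,\eps)$ be the smallest bond dimension that achieves root-mean-square error $\eps$, under the uniform distribution, for all models with $L$ encoding layers and observable norm at most one, on all patches of size at most $\tau$, in all dimensions $N$. Gates in the same layer are assumed to commute. Let $\chi_\infty$ be the same quantity with no limit on $L$, which covers every gate-based model in \cite{NairFerrie}. The degree and the coefficient norm of the surrogate are free.

\medskip\noindent\textbf{Fixed encoding depth} (Theorem \ref{thm:main}(i)).
For fixed $L$ and $\tau$,
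\[
\chi_L(\tau,\eps)=\Theta(\eps^{-4L}).
\]
For a single angle-encoding layer, the architecture tested in \cite{NairFerrie}, the exponent is $4$. Each re-upload adds $4$ to it.

\medskip\noindent\textbf{Arbitrary depth} (Theorem \ref{thm:main}(ii)).
For fixed $\tau$,
\[
\ln\chi_\infty(\tau,\eps)=(1+o(1))\,\frac{\ln^2(1/\eps)}{\ln\ln(1/\eps)} .
\]
The leading constant is the same for every $\tau>0$. The main step of the upper bound is an inequality for derivatives of quantum models (Theorem \ref{thm:schatten}). Up to a factor exponential in the order of the derivative, their unfoldings satisfy in the Schatten $4/3$-norm the bound that smoothness gives for the Frobenius norm.

\medskip\noindent\textbf{Best possible compression term} (Corollary \ref{cor:risk}).
In this setting the best risk at bond dimension $\chi$ is, in the worst case,
\[
\underbrace{\Theta\big(\chi^{-1/(2L)}\big)}_{L\text{ layers}}
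\qquad\text{and}\qquad
\underbrace{\exp\big(-(1+o(1))\sqrt{2\ln\chi\,\ln\ln\chi}\,\big)}_{\text{arbitrary depth}} .
\]
No factor $K^N$ appears. No choice of single-input features, input ordering or training algorithm gives a faster rate uniformly in $N$.

\medskip
Several ingredients have known counterparts. On the Boolean cube, bounded polynomials of fixed degree $k$ are approximated by $O(\eps^{-2k})$ characters, by the Bohnenblust--Hille argument of Eskenazis and Ivanisvili \cite{EI}. Our fixed-depth upper bound is closest to the root-influence inequalities for quantum amplitudes of Bansal et al.\ \cite{BSW} and Escudero Guti\'errez et al.\ \cite{ESP}, and to the junta approximation in \cite{ESP}. Those arguments use orthogonality of characters, which fails for plane waves on a small patch. We replace it by an averaging scheme and Maurey's sampling argument \cite{Pisier}. The fixed-depth example is built on the Forrelation circuit of Aaronson and Ambainis \cite{AA}. The arbitrary-depth example adds two functions that prefer incompatible orderings, a device known from algebraic branching programs \cite{KNS}.

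\section{Local Quantum Models}

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ denote the operator, Frobenius and Schatten $q$-norms. We write $e_z(x)=e^{\ii z\cdot x}$ for a plane wave, and $\sinc y=(\sin y)/y$.

\begin{definition}[Local model]\label{def:model}
An \emph{$L$-layer model} is a function $g(x)=\Tr\big(O\,U(x)\rho\,U(x)^\dagger\big)$ on $\R^N$, where $\rho$ is a finite-dimensional state, $O$ is Hermitian with $\|O\|\le1$, and
\[
U(x)=W_LD_L(x)\cdots W_1D_1(x)W_0,\qquad D_l(x)=\prod_{j=1}^Ne^{-\ii x_jH_{j,l}} .
\]
The $W_l$ are arbitrary unitaries. For each $l$, the Hermitian matrices $H_{1,l},\dots,H_{N,l}$ commute. The model has \emph{bandwidth} $\omega$ if $2\sum_l\|H_{j,l}\|\le\omega$ for all $j$. A \emph{local model of size $\tau$} is such a model together with a patch $\cB(x_0,r)=x_0+[-r,r]^N$ satisfying $\omega r\sqrt N\le\tau$.
\end{definition}

Every circuit with gates $e^{-\ii x_jH}$ has this form, with one gate per layer if necessary. \emph{Angle encoding} is the case $H_{j,l}=Z_j/2$, with ancillas allowed, and has $\omega=L$.

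A translation of $x$ can be absorbed into the $W_l$, so we take $x_0=0$. Throughout, $X$ is uniform on $[-r,r]^N$ and $\|f\|_\mu^2=\E|f(X)|^2$. The risk of a surrogate $h$ is $R(h)=\|g-h\|_\mu^2$.

\begin{lemma}[Amplitude form]\label{lem:amp}
Let $g$ be an $L$-layer model of bandwidth $\omega$, and let $k=2L$. There are unit vectors $a,b$ and Hermitian matrices $A_{j,l}$, commuting for each fixed $l\le k$, such that
\[
g(x)=\langle a|E_k(x)\cdots E_1(x)|b\rangle,\qquad E_l(x)=e^{\ii\sum_jx_jA_{j,l}},\qquad\sum_{l=1}^k\|A_{j,l}\|\le\omega .
\]
In particular $|\partial^\alpha g|\le\omega^{|\alpha|}$ everywhere, and $g$ is a finite combination of plane waves $e_z$ with $\|z\|_\infty\le\omega$.
\end{lemma}

\begin{proof}
Purify $\rho$, add a qubit in the state $|0\rangle$, and replace $O$ by the unitary
$\left(\begin{smallmatrix}O&\sqrt{I-O^2}\\ \sqrt{I-O^2}&-O\end{smallmatrix}\right)$.
Then $g$ is a matrix element of a product of fixed unitaries and the $2L$ layers $D_l(x)$, $D_l(x)^\dagger$. Move all fixed unitaries to the left. This conjugates the generators of each layer by a common unitary. The last two claims follow from the Leibniz rule and from diagonalizing each layer.
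\end{proof}

\begin{definition}[Cut rank and TT class]\label{def:rank}
For $S\subseteq[N]$, the \emph{cut rank} $\rank_S(h)$ is the least number of terms in a representation $h(x)=\sum_iu_i(x_S)v_i(x_{S^c})$ with square-integrable complex factors. The cut is \emph{balanced} if $N/3\le|S|\le2N/3$. We let $\HTT(p,\chi)$ be the set of real polynomials of degree at most $p$ in each input whose coefficient tensor has TT-rank at most $\chi$ in some ordering of the inputs.
\end{definition}

This class is the union of the hypothesis classes of \cite{NairFerrie} over all norm budgets and orderings. We use three standard facts.
\begin{itemize}
\item The TT-rank in a given ordering is the largest cut rank over the initial segments $S$ of that ordering \cite{Oseledets}. For $N\ge2$, one of these cuts is balanced.
\item A linear map acting on a single input does not increase any cut rank.
\item For any square-integrable $u_i(x_S)$ and $v_j(x_{S^c})$, the matrix $\big(\E[h\,u_iv_j]\big)_{i,j}$ has rank at most $\rank_S(h)$.
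\end{itemize}
We also use the inequality behind the higher-order singular value decomposition \cite{HOSVD}: commuting orthogonal projections satisfy
\begin{equation}\label{eq:proj}
\|v-P_1\cdots P_nv\|^2\le\sum_{i=1}^n\|v-P_iv\|^2 .
\end{equation}

\begin{definition}[Worst-case bond dimension]
Let $\chi(g,\eps)$ be the least $\chi$ such that $\|g-h\|_\mu\le\eps$ for some $p$ and some $h\in\HTT(p,\chi)$. Let $\chi_L(\tau,\eps)$ be its supremum over all $N$ and all $L$-layer local models of size $\tau$. Put $\chi_\infty=\sup_L\chi_L$.
\end{definition}

\begin{lemma}[Degree truncation]\label{lem:degree}
Let $\Pi_p$ be the orthogonal projection, for $\|\cdot\|_\mu$, onto polynomials of degree at most $p$ in each input. It does not increase cut ranks, and for every model $g$ of bandwidth $\omega$ and every square-integrable $h$,
\[
\|g-\Pi_ph\|_\mu^2\le N\Big(\frac{(\omega r)^{p+1}}{(p+1)!}\Big)^2+\|g-h\|_\mu^2 .
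\]
\end{lemma}

\begin{proof}
$\Pi_p$ is a product of $N$ commuting projections, each acting on one input. By Taylor's theorem in that input, each of them moves $g$ by at most $(\omega r)^{p+1}/(p+1)!$. Apply \eqref{eq:proj} and $\|g-\Pi_ph\|_\mu^2=\|g-\Pi_pg\|_\mu^2+\|\Pi_p(g-h)\|_\mu^2$.
\end{proof}

\section{Averaging Scheme}

The factor $K^N$ in \eqref{eq:NF} arises when an error in the derivatives at the center is converted into an error in the function. For the mean-square error, this loss disappears if the derivatives are averaged over the patch.

\begin{definition}[Averaging operator and derivative norm]
For an entire function $f$, scalar or vector valued, and for $s>0$, put
\[
(\cM f)(x)=\E f(x+X),\qquad\|f\|_{[s]}^2=\sum_\alpha s^{2|\alpha|}\,|\partial^\alpha f(0)|^2 .
\]
\end{definition}

The norm $\|\cdot\|_{[s]}$ is a Hilbert norm, and adding variables corresponds to taking Hilbert tensor products. The operator $\cM$ acts on each input separately. On polynomials in one input it is unitriangular, so on polynomials it is invertible and $\cM^{-1}$ preserves cut ranks. On plane waves,
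\begin{equation}\label{eq:sinc}
\cM e_z=\varphi(z)e_z,\qquad\varphi(z)=\prod_j\sinc(rz_j)\ \ge\ e^{-r^2\|z\|_2^2/5}\quad\text{if }r\|z\|_\infty\le1 .
\end{equation}
Here we used $\sinc y\ge1-y^2/6\ge e^{-y^2/5}$ for $|y|\le1$. The next lemma iterates the Poincar\'e inequality, as is common in higher-order concentration \cite{AW}, but does so one input at a time.

\begin{lemma}[Averaged derivatives control the risk]\label{lem:avg}
If $f$ is a polynomial plus a finite combination of plane waves $e_z$ with $r\|z\|_\infty<1$, then $\|f\|_\mu\le\|\cM f\|_{[r]}$.
\end{lemma}

\begin{proof}
In one variable, the Poincar\'e inequality on $[-r,r]$ gives $\E|f|^2\le|\E f|^2+r^2\E|f'|^2$. Iterating,
\[
\E|f|^2\le\sum_{i<n}r^{2i}|\E f^{(i)}|^2+r^{2n}\E|f^{(n)}|^2 ,
\]
and the last term tends to zero under our hypothesis. Applying this to each input in turn gives $\E|f|^2\le\sum_\alpha r^{2|\alpha|}|\E\partial^\alpha f(X)|^2$. Finally, $\E\partial^\alpha f(X)=\partial^\alpha(\cM f)(0)$.
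\end{proof}

\section{Deterministic Error Bounds}

\subsection{Fixed encoding depth}

\begin{theorem}[Sparse local Fourier surrogate]\label{thm:upperL}
Let $g$ be an $L$-layer local model of size $\tau$ with $4L\omega r\le1$. For every integer $m\ge1$ there is a complex combination $h$ of at most $m^{2L}$ plane waves with
\[
\|g-h\|_\mu^2\le\frac{2L\,e^{8L^2\tau^2}}{m}.
\]
\end{theorem}

\begin{proof}
Use Lemma \ref{lem:amp}, and put $s=kr$ and $\eta_{j,l}=\|A_{j,l}\|$. Then $s\eta_{j,l}\le1/2$, so
\[
\prod_{j,l}(1-s^2\eta_{j,l}^2)^{-1/2}\le\exp\Big(s^2\sum_{j,l}\eta_{j,l}^2\Big)\le e^{k^2\tau^2}=:\Gamma .
\]

\emph{Step 1: decoupling.} Give each layer its own copy of the input:
\[
F(x^1,\dots,x^k)=\E\,\langle a|E_k(X+x^k)\cdots E_1(X+x^1)|b\rangle .
\]
For a function $G$ of $k$ blocks write $G^\Delta(x)=G(x,\dots,x)$. Then $F^\Delta=\cM g$. By the chain rule, $\partial^\alpha G^\Delta(0)$ is a combination of the derivatives $\partial^{\beta^1}\!\cdots\partial^{\beta^k}G(0)$ with $\beta^1+\dots+\beta^k=\alpha$, with nonnegative coefficients of sum $k^{|\alpha|}$. The Cauchy--Schwarz inequality gives
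\begin{equation}\label{eq:diag}
\|G^\Delta\|_{[r]}\le\|G\|_{[s]} .
\end{equation}

\emph{Step 2: expansion in one layer.} Fix $l$ and write $E_l(x)=\sum_ze_z(x)Q_z$, where the $Q_z$ are the joint spectral projections of the layer and $|z_j|\le\eta_{j,l}$. Then
\[
F=\sum_ze_z(x^l)F_z,\qquad F_z=\E\big[e_z(X)\,u_XQ_zv_X\big].
\]
Here the row vector $u_X=\langle a|E_k(X+x^k)\cdots E_{l+1}(X+x^{l+1})$ and the column vector $v_X=E_{l-1}(X+x^{l-1})\cdots E_1(X+x^1)|b\rangle$ depend on disjoint blocks. For each fixed $X$, two applications of Cauchy--Schwarz give
\[
\sum_z\|u_XQ_zv_X\|_{[s]}\le\sum_z\|u_XQ_z\|_{[s]}\|Q_zv_X\|_{[s]}\le\|u_X\|_{[s]}\|v_X\|_{[s]} .
\]
Every derivative of $u_X$, $e_z$ or $v_X$ at zero is bounded by the corresponding monomial in the numbers $\eta_{j,l'}$. Summing geometric series gives $\|u_X\|_{[s]}\|e_z\|_{[s]}\|v_X\|_{[s]}\le\Gamma$. After averaging over $X$,
\[
\sum_z\|e_z\otimes F_z\|_{[s]}\le\Gamma .
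\]

\emph{Step 3: selecting frequencies.} Draw $m$ independent values of $z$, with probabilities $\pi_z$ proportional to $\|e_z\otimes F_z\|_{[s]}$. The average of the sampled vectors $e_z\otimes F_z/\pi_z$ has mean $F$ and variance at most $\Gamma^2/m$. Fix a sample for which its squared distance from $F$ is at most $\Gamma^2/m$. Let $P_l$ be the orthogonal projection, in block $l$, onto the span of the sampled plane waves. The average lies in the range of $P_l$, so $\|F-P_lF\|_{[s]}^2\le\Gamma^2/m$.

Do this for every $l$ and put $G=P_1\cdots P_kF$. By \eqref{eq:proj}, $\|F-G\|_{[s]}^2\le k\Gamma^2/m$. The function $G^\Delta$ is a combination of at most $m^k$ plane waves with frequencies in $[-\omega,\omega]^N$. By \eqref{eq:sinc} it equals $\cM h$ for a combination $h$ of the same plane waves. Lemma \ref{lem:avg} and \eqref{eq:diag} now give $\|g-h\|_\mu^2\le k\Gamma^2/m$.
\end{proof}

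\subsection{A Schatten bound for derivative tensors}

At arbitrary depth the layers cannot be treated one by one. We work with derivatives, and remove the time ordering of the gates by the following classical result.

\begin{theorem}[Triangular truncation; Macaev, Gohberg--Krein {\cite[Ch.~III]{GK}}]\label{thm:tri}
There is an absolute constant $c_\triangle$ such that, for every finite matrix $Y$ and all real numbers $s_i,t_j$,
\[
\big\|\big(Y_{ij}\mathbf 1[s_i<t_j]\big)_{i,j}\big\|_{4/3}\le c_\triangle\|Y\|_{4/3}.
\]
\end{theorem}

The usual statement concerns the strictly upper triangular part of a square matrix. The form above follows by merging rows and columns into one ordered list and padding with zeros.

\begin{lemma}[Three-factor inequality]\label{lem:three}
Let $Y$ have entries $Y[t,(i,j)]=\langle u_i|B_t|v_j\rangle$, for vectors $u_i,v_j$ and matrices $B_t$. Then
\[
\|Y\|_{4/3}^2\le\sum_i\|u_i\|^2\cdot\sum_t\|B_t\|^2\cdot\sum_j\|v_j\|^2 .
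\]
\end{lemma}

\begin{proof}
Let $U$ and $V$ have columns $u_i$ and $v_j$. Then $Y^{\mathsf T}$ sends the $t$-th basis vector to $U^\dagger B_tV$. Using singular value decompositions, factor $U=U_1U_2$ and $V=V_1V_2$ with $\|U_i\|_4=\|U\|_F^{1/2}$ and $\|V_i\|_4=\|V\|_F^{1/2}$. Now $Y^{\mathsf T}$ is a composition of two maps. The first sends the $t$-th basis vector to $U_1^\dagger B_tV_1$, and has Frobenius norm at most $(\sum_t\|B_t\|^2)^{1/2}\|U_1\|_4\|V_1\|_4$. The second is $C\mapsto U_2^\dagger CV_2$, and has Schatten $4$-norm $\|U_2\|_4\|V_2\|_4$. Apply H\"older's inequality with $\frac12+\frac14=\frac34$.
\end{proof}

For a tensor $T$ of order $d$, let $T_{(1)}$ be the matrix whose rows are labeled by the first index and whose columns are labeled by the others. The entrywise bound in Lemma \ref{lem:amp} gives $\|\nabla^dg\|_F\le(\omega\sqrt N)^d$. We need a stronger norm.

\begin{theorem}[Schatten $4/3$ bound]\label{thm:schatten}
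Every model $g$ of bandwidth $\omega$, of any depth, satisfies
\[
\big\|(\nabla^dg(y))_{(1)}\big\|_{4/3}\le c_\triangle^2\,(2\omega\sqrt N)^d\qquad\text{for all }d\ge1,\ y\in\R^N .
\]
\end{theorem}

\begin{proof}
By translation we may take $y=0$. Split the layers in Lemma \ref{lem:amp} into single gates. Since $(I+\ii xA/n)^n\to e^{\ii xA}$ together with all derivatives, it suffices to prove the bound at zero for
\[
f(x)=\langle a|(I+\ii x_{j(M)}A_M)\cdots(I+\ii x_{j(1)}A_1)|b\rangle,
\]
where $M$ is arbitrary, $\eta_t:=\|A_t\|>0$, and $\sum_{t:j(t)=j}\eta_t\le\omega$ for every $j$. Put $B_t=A_t/\sqrt{\eta_t}$ and $\beta=\sum_t\|B_t\|^2\le\omega N$. Then $f(x)=G(Vx)$, where
\[
G(\xi)=\langle a|(I+\ii\xi_MB_M)\cdots(I+\ii\xi_1B_1)|b\rangle,\qquad(Vx)_t=\sqrt{\eta_t}\,x_{j(t)} .
\]
As $\|V\|^2\le\omega$, the chain rule reduces the claim to
\begin{equation}\label{eq:G}
\|(\nabla^dG(0))_{(1)}\|_{4/3}\le c_\triangle^2\,2^d\beta^{d/2}.
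\end{equation}

For $J\subseteq[M]$ let $B_J$ be the product of the $B_t$ with $t\in J$, with larger indices on the left. For $|J|=d-1$ define
\[
Y[t,J]=\mathbf 1[t\notin J]\,\langle a|B_{J\cup\{t\}}|b\rangle .
\]
The function $G$ is affine in each variable. Hence, apart from zero columns and the factor $\ii^d$, the matrix in \eqref{eq:G} consists of $(d-1)!$ copies of each column of $Y$. Its norm is $\sqrt{(d-1)!}\,\|Y\|_{4/3}$.

Write $Y=\sum_{i=0}^{d-1}Y_i$, where $Y_i$ keeps the entries for which exactly $i$ elements of $J$ are smaller than $t$. Fix $i$, let $J^-$ consist of the $i$ smallest elements of $J$, and let $J^+=J\setminus J^-$. Then
\[
Y_i[t,J]=\mathbf 1[\max J^-<t]\;\mathbf 1[t<\min J^+]\;\langle B_{J^+}^\dagger a|B_t|B_{J^-}b\rangle ,
\]
where a condition on an empty set is omitted. Thus $Y_i$ is obtained by two triangular truncations and a deletion of columns from a matrix as in Lemma \ref{lem:three}, in which $J^-$ and $J^+$ range independently over all sets of sizes $i$ and $d-1-i$. Since $\sum_{|J|=n}\|B_J\|^2\le\beta^n/n!$ for every $n$, we get
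\[
\sqrt{(d-1)!}\,\|Y_i\|_{4/3}\le c_\triangle^2\,\beta^{d/2}\binom{d-1}{i}^{1/2}.
\]
Summing over $i$ proves \eqref{eq:G}.
\end{proof}

\subsection{Arbitrary depth}

\begin{theorem}[Depth-independent surrogate]\label{thm:upperinf}
Fix $\tau>0$ and put $\lambda=\ln(1/\eps)$. For every local model $g$ of size $\tau$ with $\omega r\le1/2$ there is a real polynomial $h$ with $\|g-h\|_\mu\le\eps$ and
\[
\max_{S\subseteq[N]}\rank_S(h)\le\exp\big((1+o(1))\lambda^2/\ln\lambda\big)\qquad(\eps\to0).
\]
The $o(1)$ term depends only on $\tau$ and $\eps$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:avg}, it suffices to find a real polynomial $f$ with these cut ranks and $\|\cM g-f\|_{[r]}\le\eps$, and to take $h=\cM^{-1}f$. The homogeneous parts of $\cM g$ are
\[
g_d(x)=\langle T_d,x^{\otimes d}\rangle/d!,\qquad T_d=\E\nabla^dg(X).
\]
Parts of different degrees are orthogonal for $\|\cdot\|_{[r]}$.

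\emph{Step 1: high degrees.} Let $d_0=\lceil\log_2(2e^{4\tau^2}/\eps^2)\rceil=O(\lambda)$. Then
\[
\sum_{d>d_0}\|g_d\|_{[r]}^2\le\sum_{|\alpha|>d_0}(\omega r)^{2|\alpha|}\le2^{-d_0}(1-2\omega^2r^2)^{-N}\le2^{-d_0}e^{4\tau^2}\le\eps^2/2 .
\]
If $N\le d_0$, take $f=\sum_{d\le d_0}g_d$. It has at most $\binom{N+d_0}{d_0}\le4^{d_0}=e^{O(\lambda)}$ monomials, and we are done. From now on $N>d_0$.

\emph{Step 2: one degree.} We claim that there is $\kappa=\kappa(\tau)\ge1$ such that, for $1\le d\le d_0$ and every integer $n\ge0$, some real homogeneous polynomial $f_d$ of degree $d$ satisfies
\begin{equation}\label{eq:level}
\max_S\rank_S(f_d)\le(d+1)n^{d/2},\qquad\|g_d-f_d\|_{[r]}^2\le\frac{\kappa^d}{d!\sqrt{n+1}} .
\end{equation}
Every homogeneous polynomial of degree $d$ in $n$ linear forms obeys this rank bound. Indeed, split each form into its parts on $S$ and $S^c$. The terms of degree $i$ in $x_S$ then have rank at most $\min(n^i,n^{d-i})$. So if $n\ge N$ we take $f_d=g_d$.

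Suppose $n<N$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(T_d)_{(1)}$, and let $P$ project onto its first $n$ left singular vectors. Theorem \ref{thm:schatten} also bounds the average $T_d$, so
\[
\sum_{i>n}\sigma_i^2\le\sigma_{n+1}^{2/3}\sum_i\sigma_i^{4/3}\le\frac{\|(T_d)_{(1)}\|_{4/3}^2}{\sqrt{n+1}}\le\frac{c_\triangle^4(4\omega^2N)^d}{\sqrt{n+1}} .
\]
Put $T'=P^{\otimes d}T_d$. By symmetry of $T_d$ and \eqref{eq:proj}, $\|T_d-T'\|_F^2$ is at most $d$ times this bound. The polynomial $\langle T',x^{\otimes d}\rangle/d!$ depends on $n$ linear forms. Let $f_d$ be obtained from it by deleting all monomials divisible by some $x_j^2$. This deletion acts on each input separately, so the rank bound in \eqref{eq:level} holds.

Each square-free monomial corresponds to $d!$ tensor entries. These monomials therefore contribute at most
\[
\frac{r^{2d}}{d!}\|T_d-T'\|_F^2\le\frac{c_\triangle^4\,d\,(4\tau^2)^d}{d!\sqrt{n+1}}
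\]
to $\|g_d-f_d\|_{[r]}^2$. Other monomials exist only for $d\ge2$. Since $d<N$, their number is at most $N\binom{N+d-3}{d-2}\le d^2(2N)^d/(N\,d!)$. Each contributes at most $(\omega r)^{2d}\le(\tau^2/N)^d$, for a total of at most $d^2(2\tau^2)^d/((n+1)\,d!)$. This proves \eqref{eq:level}.

\emph{Step 3: choosing the ranks.} Put $a_d=2(2\kappa)^d/(d!\,\eps^2)$ and apply \eqref{eq:level} with $n=\lfloor a_d^2\rfloor$. The squared error in degree $d$ is at most $2^{-d}\eps^2/2$. Hence $f=g_0+\sum_{d=1}^{d_0}f_d$ has total error at most $\eps$, and its cut ranks are at most $1+\sum_{d=1}^{d_0}(d+1)a_d^{\,d}$. From $d!\ge(d/e)^d$ we get
\[
\ln a_d^{\,d}\le2d\lambda-d^2\ln\frac{d}{4e\kappa}.
\]
For $d\le\lambda/\ln^2\lambda$, the right side is at most $O(\lambda^2/\ln^2\lambda)$. For larger $d$, the logarithm is at least $\ell:=\ln\lambda-2\ln\ln\lambda-\ln(4e\kappa)$, which is positive for small $\eps$, and $2d\lambda-\ell d^2\le\lambda^2/\ell$. Since $\ell\sim\ln\lambda$ and $d_0=O(\lambda)$, the theorem follows.
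\end{proof}

\section{Lower Bounds via Explicit Circuits}

In both constructions we test the model against an orthogonal family of product functions. The resulting matrix turns out to be far from every matrix of small rank, for every balanced cut.

\subsection{Fixed encoding depth}

\begin{theorem}[Angle-encoded example]\label{thm:lowerL}
For every $L\ge1$ and $\tau>0$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ be a power of two, let $N=4^q\ge(2Lm)^2$ with $q$ an integer, and let $r=\tau/(L\sqrt N)$. There is an $L$-layer angle-encoded model $g$ on $N$ inputs such that, for every balanced cut $S$,
\[
\rank_S(h)\le m^{2L}/4\quad\Longrightarrow\quad\|g-h\|_\mu^2\ge c/m .
\]
\end{theorem}

\begin{proof}
Put $k=2L$ and $n=km$. Take $m_0\ge\tau$, so that $Lr\le1$.

\emph{Step 1: sign vectors.} We use the standard construction from BCH codes \cite{ABI}. Label the inputs by $j\in\F_2^{2q}$, and identify this group with $\F_{2^q}^2$. Different pairs of distinct elements of $\{(t,t^3):t\in\F_{2^q}\}$ have different sums, because $t+t'\ne0$ and $t^3+t'^3$ determine $tt'$. Choose $n$ distinct elements $\gamma_{l,z}$ of this set, for $l\in[k]$ and $z\in[m]$, and define $b_{l,z}\in\{\pm1\}^N$ by $b_{l,z}(j)=(-1)^{\gamma_{l,z}\cdot j}$.

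Let $S$ have density $\theta\ge1/3$, and let $B_S$ be the $n\times|S|$ matrix whose rows are these vectors restricted to $S$. The off-diagonal entries of $B_SB_S^{\mathsf T}/|S|$ are Fourier coefficients of $\mathbf 1_S/\theta$, and each nonzero frequency occurs at most twice. Parseval's identity gives
\[
\big\|B_SB_S^{\mathsf T}/|S|-I\big\|_F^2\le2(1-\theta)/\theta\le4 .
\]
So at most $16$ eigenvalues of $B_SB_S^{\mathsf T}$ are below $N/6$. Let $P_S$ project onto the other eigenvectors, and put $Q_S=P_S(B_SB_S^{\mathsf T})^+B_S$, where $+$ denotes the pseudoinverse. Then
\begin{equation}\label{eq:Q}
Q_SB_S^{\mathsf T}=P_S,\qquad\|Q_S\|^2\le6/N,\qquad\rank(I-P_S)\le16 .
\end{equation}

\emph{Step 2: the circuit.} Let $H$ be the unitary Walsh--Hadamard matrix of order $m$, let $u\in\R^m$ be the uniform unit vector, and let $\Delta_l=\mathrm{diag}(e^{\ii b_{l,z}\cdot x/2})_{z\in[m]}$. Define
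\[
g(x)=\re\,\langle u|\Delta_kH\Delta_{k-1}\cdots H\Delta_1|u\rangle=\sum_{\mathbf z\in[m]^k}c_{\mathbf z}\cos(w_{\mathbf z}\cdot x),
\]
where $c_{\mathbf z}=\pm m^{-(k+1)/2}$ and $w_{\mathbf z}=\frac12\sum_lb_{l,z_l}\in\{-L,\dots,L\}^N$.

To realize $g$, use a control qubit, an index register of dimension $m$, and $N$ data qubits. Write a bit string on the data qubits as a function of the control and the index, apply one angle-encoding layer, and erase the string. This applies the phase $e^{\ii b\cdot x/2}$, where $b\in\{\pm1\}^N$ is any chosen function of the control and the index. With $L$ layers we can therefore prepare $(|0\rangle\phi_0+|1\rangle\phi_1)/\sqrt2$, where
\[
\phi_0=H\Delta_L\cdots H\Delta_1u,\qquad\phi_1=\Delta_{L+1}^\dagger H\cdots H\Delta_k^\dagger u .
\]
The Pauli-$X$ expectation of the control is $\re\langle\phi_1|\phi_0\rangle=g(x)$.

\emph{Step 3: a matrix of averaged derivatives.} Fix a balanced cut $S$. For $\mathbf i\in S^k$ and $\mathbf j\in(S^c)^k$, put
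\[
Y[\mathbf i,\mathbf j]=\E\,\partial_{i_1}\cdots\partial_{i_k}\partial_{j_1}\cdots\partial_{j_k}g(X).
\]
Let $y_{\mathbf z}\in\R^n$ be the indicator vector of $\{(l,z_l):l\in[k]\}$. The restriction of $w_{\mathbf z}$ to $S$ is $\frac12B_S^{\mathsf T}y_{\mathbf z}$. Since $k$ is even,
\[
Y=4^{-k}(B_S^{\mathsf T})^{\otimes k}\,C\,B_{S^c}^{\otimes k},\qquad
C=\sum_{\mathbf z}c_{\mathbf z}\varphi(w_{\mathbf z})\,y_{\mathbf z}^{\otimes k}(y_{\mathbf z}^{\otimes k})^{\mathsf T}.
\]
The submatrix of $C$ on the rows and columns of the form $((1,z_1),\dots,(k,z_k))$ is diagonal. Its $m^k$ diagonal entries are $c_{\mathbf z}\varphi(w_{\mathbf z})$, and by \eqref{eq:sinc} they have modulus at least $m^{-(k+1)/2}e^{-\tau^2/5}$.

Let $Y'$ be any matrix of the same shape as $Y$ with rank at most $m^k/4$. Define
\[
C'=C-P_S^{\otimes k}CP_{S^c}^{\otimes k}+4^kQ_S^{\otimes k}Y'(Q_{S^c}^{\mathsf T})^{\otimes k}.
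\]
By \eqref{eq:Q}, $\|C-C'\|_F\le(24/N)^k\|Y-Y'\|_F$. Also $I-P_S^{\otimes k}$ and $I-P_{S^c}^{\otimes k}$ each have rank at most $16kn^{k-1}$. Hence $\rank C'\le32k^km^{k-1}+m^k/4\le m^k/2$ once $m\ge128k^k$. The Eckart--Young theorem, applied to the diagonal submatrix, gives
\begin{equation}\label{eq:Yfar}
\|Y-Y'\|_F^2\ge\Big(\frac N{24}\Big)^{2k}\frac{e^{-2\tau^2/5}}{2m}.
\end{equation}

\emph{Step 4: testing the surrogate.} Let $f$ be the function of Lemma \ref{lem:test}. It has mean zero, so the products $f_J(x)=\prod_{j\in J}f(x_j)$ are orthogonal. The model $g$ is a trigonometric polynomial of degree at most $L$ in each input. Therefore, when the $2k$ indices in $(\mathbf i,\mathbf j)$ are distinct and form the set $J$, we have $Y[\mathbf i,\mathbf j]=\E[gf_J]$.

Suppose $\rank_S(h)\le m^k/4$. Put $Y'[\mathbf i,\mathbf j]=\E[hf_J]$ for distinct indices, and let the rows and columns with a repeated index be zero. Then $\rank Y'\le m^k/4$. At most $k^2N^{2k-1}$ entries have a repeated index, and the entries of $Y$ have modulus at most $L^{2k}$. Each set $J$ occurs at most $(k!)^2$ times. Bessel's inequality gives
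\[
\|Y-Y'\|_F^2\le(k!)^2(C_L/r^2)^{2k}\|g-h\|_\mu^2+k^2L^{4k}N^{2k-1}.
\]
Since $N\ge m^2$, the last term is at most half of the right side of \eqref{eq:Yfar} when $m_0$ is large. Using $Nr^2=\tau^2/L^2$, we conclude that
\[
\|g-h\|_\mu^2\ge\Big(\frac{\tau^2}{24L^2C_L}\Big)^{2k}\frac{e^{-2\tau^2/5}}{4(k!)^2}\cdot\frac1m.\qedhere
\]
\end{proof}

\subsection{Two gates per input}

\begin{theorem}[Example with two gates per input]\label{thm:lowerinf}
For every $\tau>0$ there is $C\ge1$ with the following property. Let $t\ge2$ be an integer and let $m\ge\max(36,\tau)$ be a power of two. There is a model $g$ of bandwidth $4$ on $N=81t^2m(m+1)/2$ inputs, each used in exactly two gates, such that for $r=\tau/(4\sqrt N)$ and every balanced cut $S$,
\[
\rank_S(h)\le\frac{m^{t-1}}{2\cdot36^{t}}\quad\Longrightarrow\quad\|g-h\|_\mu^2\ge\frac1{m\,(Ct)^{t+1}} .
\]
\end{theorem}

\begin{proof}
Write $m=2^q$ and $D=9t$. Note that $r\le1$.

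\emph{Step 1: the circuit.} Let $\cP=\{(a,b)\in\F_2^q\times\F_2^q:a\cdot b=0\}$, which has $m(m+1)/2$ elements. Label the inputs by $j=(s_1,s_2,(a,b))\in[D]^2\times\cP$. To such an input attach the $q$-qubit Pauli operator $P_j=\mathsf X^a\mathsf Z^b$. It is real and symmetric, and $P_j^2=I$.

For $\nu\in\{1,2\}$, let $U_\nu(x)$ apply all the gates $e^{\ii x_jP_j}$ once, in order of nondecreasing $s_\nu$, with ties broken in a fixed way. Define
\[
g(x)=\tfrac12\re\,\langle+|U_1(x)|0\rangle+\tfrac12\im\,\langle+|U_2(x)|0\rangle ,
\]
where $|0\rangle$ and $|+\rangle$ are the $q$-qubit product states. To realize $g$, prepare $(|0\rangle\otimes|+\rangle+|1\rangle\otimes U_\nu(x)|0\rangle)/\sqrt2$ for $\nu=1,2$ on two separate registers. Measure the average of Pauli-$X$ on the first control and Pauli-$Y$ on the second. Each input enters two controlled gates with generators of norm one, so $\omega=4$.

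\emph{Step 2: multilinear coefficients.} The functions $\psi_J(x)=\prod_{j\in J}(\sqrt3\,x_j/r)$ are orthonormal. For a single gate,
\[
\E e^{\ii X_jP_j}=(\sinc r)I,\qquad\E\Big[\frac{\sqrt3X_j}{r}e^{\ii X_jP_j}\Big]=\ii\vartheta P_j,\qquad\vartheta=\frac{\sqrt3}r\E[X_j\sin X_j]\ge\frac r3 .
\]
Each input occurs once in $U_\nu$. By independence, for $|J|=d$,
\[
\E\big[\psi_J\,\langle+|U_\nu|0\rangle\big]=\ii^d\vartheta^d(\sinc r)^{N-d}\,\langle+|P_J^\nu|0\rangle ,
\]
where $P_J^\nu$ is the product of the $P_j$ with $j\in J$, in the order used by $U_\nu$. This matrix element is real. So only $U_1$ contributes to the even coefficients of $g$, and only $U_2$ to the odd ones:
\begin{equation}\label{eq:coef}
\E[\psi_Jg]=\pm\tfrac12\vartheta^d(\sinc r)^{N-d}\langle+|P_J^\nu|0\rangle,\qquad\nu=\begin{cases}1,&d\text{ even},\\2,&d\text{ odd},\end{cases}
\end{equation}
with a sign that depends only on $d$.

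\emph{Step 3: one of the two orders crosses the cut often.} Let $S$ have density $\theta\in[\frac13,\frac23]$, and let $\theta_\nu(s)$ be its density among the inputs with $s_\nu=s$. For a uniformly random input, $\theta_1(s_1)-\theta$ and $\theta_2(s_2)-\theta$ are projections of $\mathbf 1_S-\theta$ onto orthogonal subspaces. Hence $\Var\theta_1+\Var\theta_2\le\theta(1-\theta)$, and for some $\nu$,
\[
\frac1D\sum_s\theta_\nu(s)(1-\theta_\nu(s))=\theta(1-\theta)-\Var\theta_\nu\ge\frac19 .
\]
Each summand is at most $1/4$, so at least $2D/9=2t$ summands are at least $1/18$. Choose $d\in\{t,t+1\}$ with the parity that belongs to $\nu$ in \eqref{eq:coef}, and choose $d$ of these values $s^1<\dots<s^d$. Let $F_i$ consist of the inputs with $s_\nu=s^i$ that lie in $S$ if $i$ is odd, and in $S^c$ if $i$ is even. Then
\[
|F_i|\ge D|\cP|/18\ge Dm^2/36 .
\]

\emph{Step 4: a sign matrix of small norm.} Let $J=\{j_1,\dots,j_d\}$, where $j_i\in F_i$ has Pauli label $(a_i,b_i)$. Then
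\[
\langle+|P_J^\nu|0\rangle=m^{-1/2}(-1)^{\sum_{i>i'}b_i\cdot a_{i'}} .
\]
Let $Y$ be the matrix of these signs, with rows $(j_i)_{i\text{ odd}}$ and columns $(j_i)_{i\text{ even}}$. Counting entries gives $\|Y\|_F^2\ge(Dm^2/36)^d$.

The matrix $Y$ is a submatrix of the matrix $\widetilde Y$ given by the same signs when each $j_i$ ranges over all of $[D]\times\F_2^{2q}$. Terms with $i\equiv i'\pmod2$ only change the signs of whole rows or columns. The remaining terms make up a bilinear form over $\F_2$ between the row labels and the column labels. It splits into two blocks, according to the parity of $i$. In each block, matching $b_i$ with $a_{i-1}$ gives a unitriangular matrix. So the form has rank $q(d-1)$. Up to signs and permutations, $\widetilde Y$ is therefore the tensor product of a $\pm1$ Hadamard matrix of order $m^{d-1}$ with an all-ones matrix. Consequently
\[
\|Y\|^2\le\|\widetilde Y\|^2=(Dm^2)^d/m^{d-1}.
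\]

\emph{Step 5: conclusion.} Let $\chi=\rank_S(h)$ satisfy the hypothesis. Since $m\ge36$, we have $\chi\le m^{d-1}/(2\cdot36^d)$. By the Eckart--Young theorem, the squared Frobenius distance from $Y$ to any matrix of rank at most $\chi$ is at least
\[
\|Y\|_F^2-\chi\|Y\|^2\ge\tfrac12(Dm^2/36)^d .
\]
The matrix $(\E[\psi_Jh])$ has rank at most $\chi$. Bessel's inequality and \eqref{eq:coef} give
\[
\|g-h\|_\mu^2\ge\frac{(\sinc r)^{2N}}{8m}\Big(\frac{r^2Dm^2}{324}\Big)^d\ge\frac{e^{-\tau^2/40}}{8m}\Big(\frac{\tau^2}{5184\,D}\Big)^d,
\]
where we used $r^2=\tau^2/(16N)$ and $N\le D^2m^2$. As $D=9t$ and $d\le t+1$, the claim follows for a suitable $C=C(\tau)$.
\end{proof}

\subsection{Consolidated bond-dimension laws}

We now combine the four bounds into the main result.

\begin{theorem}[Worst-case bond dimension]\label{thm:main}
Fix $\tau>0$ and let $\eps\to0$.

\textbf{(i) Fixed encoding depth.} For every fixed $L\ge1$,
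\[
\chi_L(\tau,\eps)=\Theta(\eps^{-4L}),
\]
with constants depending only on $L$ and $\tau$. The lower bound is attained by angle-encoded models with $N=O(\eps^{-4})$.

\textbf{(ii) Arbitrary depth.}
\[
\chi_\infty(\tau,\eps)=\exp\Big((1+o(1))\frac{\ln^2(1/\eps)}{\ln\ln(1/\eps)}\Big).
\]
The lower bound is attained by models with $N=\eps^{-2+o(1)}$ that use each input in two gates.

In both parts, the upper bound is achieved by one polynomial for all cuts simultaneously, and the lower bound holds for every square-integrable surrogate and every balanced cut.
\end{theorem}

\begin{proof}
Put $\lambda=\ln(1/\eps)$.

\emph{Upper bounds.} Apply Theorem \ref{thm:upperL} with $m=O(\eps^{-2})$, or Theorem \ref{thm:upperinf}, to reach error $\eps/2$. In the first case take the real part, which has all cut ranks at most $2m^{2L}$ because a plane wave is a product function. Lemma \ref{lem:degree} with large $p$ then gives a real polynomial with error at most $\eps$ and the same rank bound.

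If the hypothesis on $\omega r$ in the relevant theorem fails, then $N<16L^2\tau^2$ in part (i), or $N<4\tau^2$ in part (ii). By Lemma \ref{lem:degree}, $\Pi_pg$ has error at most $\tau^{p+1}/(p+1)!$, which is at most $\eps$ for some $p=O(\lambda)$. Its cut ranks are at most $(p+1)^N=\lambda^{O(1)}$, which is within both bounds.

\emph{Lower bound in (i).} In Theorem \ref{thm:lowerL}, let $m$ be the largest power of two strictly below $c/\eps^2$, and take the smallest admissible $N$. Error at most $\eps$ then forces every balanced cut rank to exceed $m^{2L}/4=\Omega(\eps^{-4L})$.

\emph{Lower bound in (ii).} In Theorem \ref{thm:lowerinf}, take $t=\lfloor\lambda/\ln\lambda\rfloor$, and let $m$ be the largest power of two strictly below $\eps^{-2}(Ct)^{-(t+1)}$. Since $(t+1)\ln(Ct)=(1+o(1))\lambda$, we have $\ln m=(1+o(1))\lambda$ and $N=\eps^{-2+o(1)}$. Error at most $\eps$ forces, for every balanced $S$,
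\[
\ln\rank_S(h)\ge(t-1)\ln m-t\ln36-\ln2=(1+o(1))\frac{\lambda^2}{\ln\lambda}.\qedhere
\]
\end{proof}

\begin{remark}[Other formats]
A binary tree with the inputs at its leaves always has an edge that defines a balanced cut. Both laws therefore hold for binary tree tensor networks as well. Part (i) also shows that the $O(\eps^{-4L})$ plane waves supplied by Theorem \ref{thm:upperL} are optimal in number, up to a constant factor.
\end{remark}

\section{Application to Local TT Surrogates (LTTS)}

We restate Theorem \ref{thm:main} as an error decomposition, for comparison with \eqref{eq:NF}.

\begin{corollary}[Optimal compression term]\label{cor:risk}
Fix $\tau>0$ and let $\chi\to\infty$. Every local model of size $\tau$ satisfies, for every $p$,
\[
\inf_{h\in\HTT(p,\chi)}R(h)\le\underbrace{N\Big(\frac{(\omega r)^{p+1}}{(p+1)!}\Big)^2}_{\text{degree truncation}}+\underbrace{\delta(\chi)}_{\text{TT compression}},
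\]
where $\delta(\chi)=O(\chi^{-1/(2L)})$ for a fixed number $L$ of layers, and
\[
\delta(\chi)=\exp\big(-(1+o(1))\sqrt{2\ln\chi\,\ln\ln\chi}\,\big)
\]
for arbitrary depth. Conversely, in each case and for every large $\chi$, there is a local model of size $\tau$ for which every $h\in\bigcup_p\HTT(p,\chi)$ has risk at least $\Omega(\chi^{-1/(2L)})$, respectively at least $\exp(-(1+o(1))\sqrt{2\ln\chi\ln\ln\chi})$.
\end{corollary}

\begin{proof}
Solve the bounds of Theorem \ref{thm:main} for $\eps^2=e^{-2\lambda}$. In part (ii), $\ln\chi\sim\lambda^2/\ln\lambda$ is equivalent to $2\lambda\sim\sqrt{2\ln\chi\ln\ln\chi}$. For the upper bound at a prescribed degree, apply Lemma \ref{lem:degree} to the resulting surrogate.
\end{proof}

The empirical risk minimizer of \cite{NairFerrie} belongs to $\HTT(p,\chi)$, and $E_{\det}^2$ is an upper bound on the best risk in this class. For uniform inputs, the lower bounds of Corollary \ref{cor:risk} therefore apply to the certificate and to the learned surrogate, for every degree, norm budget and sample size.

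\section{Discussion}

On patches with $\omega r\sqrt N=O(1)$, a fixed mean-square accuracy can be reached with a bond dimension that does not grow with the number of inputs, the number of qubits or the circuit depth. The dependence on the accuracy is set by the encoding. It is polynomial with exponent $4L$ for a fixed number $L$ of commuting layers. It is quasi-polynomial when the gates may be interleaved freely, even with two gates per input.

The results have several limitations. The upper bounds concern the uniform distribution, whereas \eqref{eq:NF} holds pointwise. They do not control the coefficient norm and do not provide a training algorithm. We have not optimized the dependence on $\tau$ and $L$ in the constants. The matching lower bounds need $\tau$ bounded away from zero and $N$ growing polynomially with $1/\eps$, so they do not conflict with the rapid convergence observed at $N=6$ in \cite{NairFerrie}. Finally, both families of examples can be evaluated classically in time polynomial in $N$. They show a limit of the TT format, and are not evidence of a quantum advantage.

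It remains open whether a learner with access only to noisy function values can reach these bond dimensions in time polynomial in $N$ and $\chi$.

\appendix

\section{Appendix: A Test Function for Averaged Derivatives}

The following lemma is used in Step 4 of the proof of Theorem \ref{thm:lowerL}.

\begin{lemma}[Test function]\label{lem:test}
For every $L$ there is a constant $C_L$ with the following property. Let $0<r\le1$ and let $X$ be uniform on $[-r,r]$. There is a real function $f$ with $\E f(X)^2\le C_L/r^2$ such that
\[
\E[f(X)u(X)]=\E u'(X)
\]
for every trigonometric polynomial $u$ of degree at most $L$. In particular, $\E f(X)=0$.
\end{lemma}

\begin{proof}
A real trigonometric polynomial of degree at most $L$ can be written as
\[
u(x)=P(\tan(x/2))\cos^{2L}(x/2),\qquad\deg P\le2L .
\]
On $[-1,1]$, both $\cos^{2L}(x/2)$ and the derivative of $\tan(x/2)$ lie between positive constants that depend only on $L$. On any interval, expansion in Legendre polynomials shows that the supremum of $|P|$ is at most $2L+1$ times its root-mean-square value. Hence $\sup_{[-r,r]}|u|\le\sqrt{C_L}\,\|u\|_\mu$, with $C_L$ independent of $r$. It follows that
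\[
|\E u'(X)|=\frac{|u(r)-u(-r)|}{2r}\le\frac{\sqrt{C_L}}r\,\|u\|_\mu .
\]
Let $f$ be the Riesz representer of the functional $u\mapsto\E u'(X)$ on this finite-dimensional real space. The identity extends to complex $u$ by linearity, and $u=1$ gives $\E f(X)=0$.
\end{proof}

\end{document}
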